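\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\old}{\mathrm{old}}

\title{A short convergence proof for Newton-Raphson Consensus under asynchronous and lossy communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Carli, Notarstefano, Schenato and Varagnolo: for $\mathcal{C}^2$ strongly convex costs, Newton-Raphson consensus converges locally and exponentially to the minimizer over a directed asynchronous network with bounded packet losses. Earlier proofs rely on a separation of time scales. Ours consists of a linear change of variables, two short lemmas on stochastic matrices, and one induction. It also gives an explicit rate and determines, up to one boundary value, which thresholds the algorithm may use to avoid divisions by zero.
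\end{abstract}

\section{Introduction}

Agents that minimize a sum of private costs over a wireless network must cope with one-way links, independent clocks and lost packets. Several algorithms tolerate all three, but their convergence proofs tend to be much more complicated than the algorithms themselves.

A first group of works concerns averaging. Weighted gossip~\cite{benezit} computes averages over directed graphs, and the running sums of~\cite{dominguez} make such schemes robust to losses, since undelivered mass can be regarded as waiting on the edges. Bounds for push-sum iterations with external inputs appear in~\cite{nedic15} and, for asynchronous lossy networks, in~\cite{tian,spiridonoff}. Combined with small-gain arguments, bounds of this type give exponential convergence of first-order methods~\cite{nedic17,tian}.

A second group uses curvature. Newton-Raphson consensus was introduced in~\cite{zanella}, and its robust asynchronous version (ra-NRC) was analyzed for quadratic costs in~\cite{ecc}. Carli, Notarstefano, Schenato and Varagnolo~\cite[Theorem~V.3]{source} then stated local exponential convergence for $\mathcal{C}^2$ strongly convex costs, and deferred the proof, by separation of time scales, to the report~\cite{report}. The later paper~\cite{bof} treats a close variant by the same method. That method requires the stability of a fast system, the stability of a time-varying slow system, bounds on their interconnection, and a discrete-time singular perturbation theorem based on Lyapunov functions. A recent operator-theoretic form of time-scale separation~\cite{operator} has explicit constants, but it asks that the fast equilibria be Lipschitz in the slow state. In ra-NRC these equilibria involve second derivatives that are merely continuous.

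A third group studies centralized incremental Newton methods~\cite{rodomanov,kovalev}. There the error of a Newton step built from outdated derivatives is written as a sum of Taylor remainders, see in particular~\cite[Lemma~1]{kovalev}.

The first contribution of this paper is a proof of the theorem of~\cite{source} that carries this classical identity through the network. The proof needs no auxiliary systems and no Lyapunov functions, and it invokes no external convergence result. Its linear ingredients are known and are proved here in full: the edge variables are those of~\cite{dominguez,bof}, Lemma~\ref{lem:mix} is Doeblin's argument~\cite{seneta}, and Lemma~\ref{lem:gain} is a perturbed push-sum bound in the spirit of~\cite{nedic15,nedic17,tian}. What we add is the observation that, in the right variable, the feedback loop has arbitrarily small gain near the minimizer, whatever the step-size. One induction then concludes.

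The second contribution concerns the threshold that protects the division in the algorithm. In~\cite{source} it is only required to be ``properly chosen''. We identify a critical value below which the theorem holds and above which, unless the minimizer is zero, convergence is impossible.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:informal} explains the idea, and Section~\ref{sec:analysis} contains the theorem and its proof. Section~\ref{sec:sharp} examines the necessity of the hypotheses.

\section{Problem Formulation and Assumptions}
\label{sec:problem}

\paragraph*{Problem formulation} the goal is to compute
\[
x^*:=\arg\min_{x\in\R}\sum_{i=1}^N f_i(x),
\]
where $f_i$ is private to node $i$, is of class $\mathcal{C}^2$, and satisfies $f_i''>\mu$ for some $\mu>0$. Thus $x^*$ exists, is unique, and satisfies $\sum_i f_i'(x^*)=0$. As in~\cite{source} we use scalar notation; Remark~\ref{rem:vector} covers $x\in\R^n$.

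\paragraph*{Assumptions} the network is a fixed, strongly connected directed graph without self-loops, with nodes $\V=\{1,\dots,N\}$ and edges $\E$. Node $i$ has $d_i$ out-neighbors. At each time $t=1,2,\dots$ one node $\sigma(t)$ broadcasts a packet, which each of its out-neighbors either receives or misses. The sequence of broadcasts and losses, which we call the \emph{schedule}, is arbitrary but fixed. The argument $t$ denotes the value of a variable after the $t$-th event.

\section{The robust asynchronous Newton-Raphson Consensus Algorithm}
\label{sec:alg}

Algorithm~\ref{alg} is that of~\cite{source}, with the misprinted indices in the receiver's update of $g_j$ and $h_j$ corrected. It has a step-size $\varepsilon\in(0,1]$ and a threshold $c>0$, and it uses $[z]_c:=z$ if $z\ge c$ and $[z]_c:=c$ otherwise.

\begin{algorithm}
\caption{ra-NRC, event $t$ with $i=\sigma(t)$}
\label{alg}
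\begin{algorithmic}[1]
\State Node $i$ performs
\begin{align*}
y_i&\leftarrow (y_i+g_i-g_i^\old)/(d_i+1), & b_{i,y}&\leftarrow b_{i,y}+y_i,\\
z_i&\leftarrow (z_i+h_i-h_i^\old)/(d_i+1), & b_{i,z}&\leftarrow b_{i,z}+z_i,
\end{align*}
and broadcasts $b_{i,y}$ and $b_{i,z}$.
\State Each node $j$ that receives the packet performs
\begin{align*}
y_j&\leftarrow y_j+g_j-g_j^\old+b_{i,y}-r^{(i)}_{j,y}, & r^{(i)}_{j,y}&\leftarrow b_{i,y},\\
z_j&\leftarrow z_j+h_j-h_j^\old+b_{i,z}-r^{(i)}_{j,z}, & r^{(i)}_{j,z}&\leftarrow b_{i,z}.
\end{align*}
\State Each node $k$ that acted in step 1 or 2 performs
\begin{align*}
g_k^\old&\leftarrow g_k,\qquad h_k^\old\leftarrow h_k,\\
x_k&\leftarrow(1-\varepsilon)x_k+\varepsilon\,[z_k]_c^{-1}y_k,\\
g_k&\leftarrow f_k''(x_k)x_k-f_k'(x_k),\qquad h_k\leftarrow f_k''(x_k).
\end{align*}
\end{algorithmic}
\end{algorithm}

\paragraph*{Initialization} the counters $b$ and $r$ start from zero, and for a common guess $x^o$,
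\begin{gather*}
x_i=x^o,\qquad z_i=h_i=h_i^\old=f_i''(x^o),\\
y_i=g_i=g_i^\old=f_i''(x^o)x^o-f_i'(x^o).
\end{gather*}
The \emph{update times} of a node are $t=0$ and the times at which it executes step 3.

\section{Informal description of the proof}
\label{sec:informal}

Define the error $e_i:=x_i-x^*$ and the residual
\[
w_i:=y_i-z_ix^*.
\]
At an update time $t\ge1$ of node $i$, step 3 reads exactly
\begin{equation}
\label{eq:error}
\begin{aligned}
e_i(t)&=(1-\varepsilon)\,e_i(t-1)+\varepsilon\,\eta_i(t),\\
\eta_i&:=[z_i]_c^{-1}\bigl(w_i+(z_i-[z_i]_c)\,x^*\bigr).
\end{aligned}
\end{equation}
So we need $w_i$ to be small, while $z_i$ only has to stay above the threshold.

The variables $y$ and $z$ are outputs of one and the same linear system. Hence $w$ is also an output of that system, and its input is made of values of
\[
q_i(x):=f_i''(x)(x-x^*)-f_i'(x).
\]
These functions have two properties:
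\begin{equation}
\label{eq:flat}
\sum_i q_i(x^*)=0,\qquad q_i(x)-q_i(x^*)=o(|x-x^*|).
\end{equation}
The first is the optimality of $x^*$. The second holds because $f_i''(x)(x-x^*)$ and $f_i'(x)-f_i'(x^*)$ both equal $f_i''(x^*)(x-x^*)+o(|x-x^*|)$.

Thus $w$ is the sum of a transient, which dies out because its total mass is zero, and a term of higher order in the errors. A small $\varepsilon$ serves only to keep the transient from pushing the estimates far from $x^*$.

\section{Theoretical analysis of the algorithm}
\label{sec:analysis}

We make the two assumptions of~\cite{source} on the schedule.

\begin{assumption}[Persistent communications]
\label{ass:persistent}
There is an integer $\tau\ge1$ such that every node broadcasts in every interval $[t,t+\tau]$, $t\ge1$. We set $T:=\tau+1$.
\end{assumption}

\begin{assumption}[Bounded losses]
\label{ass:losses}
There is an integer $L\ge1$ such that no edge loses $L$ consecutive packets.
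\end{assumption}

To say which thresholds are properly chosen, let $\bar z_i(t)$ be the value of $z_i(t)$ when the estimates are frozen at the minimizer ($x^o=x^*$, $\varepsilon=0$), and let
\[
c^*:=\liminf_{t\to\infty}\,\min_{i\in\V}\bar z_i(t).
\]

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:problem}, let Assumptions~\ref{ass:persistent} and~\ref{ass:losses} hold. Then $c^*>0$, and for every threshold $c\in(0,c^*)$ there are $\varepsilon_c,\delta,C>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_c)$ there is $\lambda\in(0,1)$ such that $|x^o-x^*|<\delta$ implies
\begin{equation}
\label{eq:main}
|x_i(t)-x^*|\le C\bigl(|x^o-x^*|+\varepsilon\bigr)\lambda^t
\end{equation}
for all $i\in\V$ and $t\ge0$.
\end{theorem}

In~\cite{source} exponential stability is spelled out as $|x_i(t)-x^*|\le C\lambda^t$, which~\eqref{eq:main} contains. Section~\ref{sec:sharp} shows that neither the bound on $c$ nor the uniformity of $\tau$, both implicit in~\cite{source}, can be dropped.

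\subsection{The linear part}

Call the elements of $\V\cup\E$ \emph{sites}. We extend $y$ and $z$ to vectors indexed by the sites, by giving the edge $(i,j)$ the undelivered masses $b_{i,y}-r^{(i)}_{j,y}$ and $b_{i,z}-r^{(i)}_{j,z}$, and we set $w:=y-zx^*$. Vectors defined only on the nodes are extended by zero. We use the norm $\|v\|:=\sum_k|v_k|$.

Let $A_t$ be the matrix of the following operation: split the mass of node $i=\sigma(t)$ equally among $i$ and its outgoing edges, then empty into $j$ each edge $(i,j)$ whose packet is received. This matrix is column stochastic, its nonzero entries are at least $1/N$, and its diagonal is positive at the nodes. Put $\Phi(t,s):=A_t\cdots A_{s+1}$ and $\Phi(s,s):=I$.

The increment $g_k^\old(t)-g_k^\old(t-1)$ is the term $g_k-g_k^\old$ that node $k$ adds in step 1 or 2 if it acts at time $t$, and it is zero otherwise. The same holds for $h$. Therefore both $(v,u)=(y,g^\old)$ and $(v,u)=(z,h^\old)$ satisfy
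\begin{equation}
\label{eq:linear}
v(t)=A_t\bigl(v(t-1)+u(t)-u(t-1)\bigr),\quad v(0)=u(0).
\end{equation}
Define the constants
\begin{align*}
B&:=NLT, & \alpha&:=(N+1)^{-B},\\
\theta&:=(1-\alpha)^{1/(2B)}, & K&:=5N/(1-\theta).
\end{align*}

\begin{lemma}
\label{lem:mix}
For every node $i$ and $t\ge0$ we have $\Phi(t,0)_{ii}\ge\alpha$. If the entries of $v$ sum to zero and $t\ge s\ge0$, then
\[
\|\Phi(t,s)v\|\le2\theta^{2(t-s)}\|v\|.
\]
\end{lemma}

\begin{proof}
Follow a unit mass placed on a site $k$ at time $s$. A node that holds positive mass does so forever, and any $LT$ consecutive events include a successful transmission on every edge. Hence some node holds positive mass after $LT$ events, and every further $LT$ events spread positive mass from the nodes that hold it to all their out-neighbors. By strong connectivity all nodes hold positive mass after $B$ events. A positive entry of a product of at most $B$ matrices $A_t$ is at least $\alpha$, so
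\[
\Phi(s+B,s)_{ik}\ge\alpha\quad\text{for all nodes $i$ and sites $k$}.
\]
The first claim follows for $t\ge B$ from $\Phi(t,0)=\Phi(t,t-B)\Phi(t-B,0)$, and for $t<B$ from $\Phi(t,0)_{ii}>0$.

Now subtract $\alpha$ from each entry in the row of node $1$ of $\Phi(s+B,s)$. The result is nonnegative, has column sums $1-\alpha$, and acts like $\Phi(s+B,s)$ on vectors of zero sum. Since each $A_t$ preserves sums and does not increase norms, $\|\Phi(t,s)v\|\le(1-\alpha)^{\lfloor(t-s)/B\rfloor}\|v\|$. As $\alpha\le1/2$, the second claim follows.
\end{proof}

\begin{lemma}
\label{lem:gain}
Let $(v,u)$ satisfy~\eqref{eq:linear}, let $u^*$ be a constant vector, and put $p(s):=u(s)-u^*$. For $t\ge1$,
\begin{equation}
\label{eq:gain}
\|v(t)-\Phi(t,0)u^*\|\le5\sum_{s=1}^t\theta^{2(t-s)}\|p(s)\|.
\end{equation}
If $\lambda\in[\theta,1]$ and $\|p(s)\|\le Nm\lambda^s$ for $1\le s\le t$, the right side is at most $Km\lambda^t$.
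\end{lemma}

\begin{proof}
By~\eqref{eq:linear}, $D(t):=v(t)-\Phi(t,0)u^*-p(t)$ satisfies $D(0)=0$ and $D(t)=A_tD(t-1)+(A_t-I)p(t)$. Hence
\[
v(t)-\Phi(t,0)u^*=p(t)+\sum_{s=1}^t\Phi(t,s)(A_s-I)p(s).
\]
Each $(A_s-I)p(s)$ has zero sum and norm at most $2\|p(s)\|$, so Lemma~\ref{lem:mix} gives~\eqref{eq:gain}. For the last claim, use $\theta^{2(t-s)}\lambda^s\le\theta^{t-s}\lambda^t$ and sum the geometric series.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\xi_i(t)$ be the point at which $g_i^\old(t)$ and $h_i^\old(t)$ were evaluated. This is the value of $x_i$ before its latest execution of step 3, or $x^o$ if there has been none. Then $z$ solves~\eqref{eq:linear} with input $u_i=f_i''(\xi_i)$ and, by linearity, $w$ solves it with input $u_i=q_i(\xi_i)$. Put $h_i^*:=f_i''(x^*)$ and $q_i^*:=q_i(x^*)$. Then $\bar z(t)=\Phi(t,0)h^*$, so Lemma~\ref{lem:mix} gives $\bar z_i(t)\ge\alpha\mu$ and $c^*\ge\alpha\mu>0$.

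\paragraph*{Constants} since $c<c^*$, there are $\gamma>0$ and $t_0\ge0$ such that $\bar z_i(t)\ge c+\gamma$ for all nodes $i$ and all $t\ge t_0$. By continuity and~\eqref{eq:flat}, there is $R>0$ such that for $|x-x^*|\le R$ and all $i$,
\begin{equation}
\label{eq:radius}
|f_i''(x)-h_i^*|\le\frac{\gamma}{K},\qquad
|q_i(x)-q_i^*|\le\frac{c\,|x-x^*|}{16K}.
\end{equation}
Set
\begin{align*}
M&:=\bigl(2\|q^*\|+(\|h^*\|+\gamma+c)\,|x^*|\,\theta^{-2t_0}\bigr)/c,\\
a&:=|x^o-x^*|+\varepsilon M/(1-\theta),\\
\lambda&:=\max\bigl\{\theta,\,(1-\varepsilon/2)^{1/T}\bigr\},
\end{align*}
so that $\lambda^T\ge1-\varepsilon/2\ge1/2$. Neither $R$ nor $M$ depends on $x^o$ or $\varepsilon$. We can therefore choose $\delta>0$ and $\varepsilon_c\in(0,1]$ so small that the hypotheses of the theorem force $8a\le R$.

\paragraph*{Induction} we claim that, for every node $i$ and each of its update times $t$,
\begin{equation}
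\label{eq:claim}
|e_i(t)|\le a\,(2-\theta^t)\,\lambda^t.
\end{equation}
This is clear for $t=0$. Let $t\ge1$ be an update time of $i$, and assume the claim for all nodes at all earlier update times.

Consecutive update times of a node are at most $T$ apart. So for any node $j$ and $1\le s\le t$ we have $\xi_j(s)=x_j(s')$ for an update time $s'$ of $j$ with $s-2T\le s'<s$. Thus
\[
|\xi_j(s)-x^*|\le2a\lambda^{s-2T}\le8a\lambda^s\le R,
\]
and~\eqref{eq:radius} holds at all these points. Apply Lemma~\ref{lem:gain} to $z$, with $u^*=h^*$ and rate $1$, and to $w$, with $u^*=q^*$ and rate $\lambda$. Since $q^*$ has zero sum, Lemma~\ref{lem:mix} bounds $\Phi(t,0)q^*$, and we get
\[
\|z(t)-\bar z(t)\|\le\gamma,\qquad
\|w(t)\|\le2\theta^{2t}\|q^*\|+\tfrac{c}{2}\,a\lambda^t.
\]
By the first bound, $|z_i(t)-[z_i(t)]_c|$ is zero if $t\ge t_0$, and it is at most $|z_i(t)|+c\le\|h^*\|+\gamma+c$ if $t<t_0$. Together with the second bound and $[z_i]_c\ge c$, this gives
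\[
|\eta_i(t)|\le M\theta^{2t}+\tfrac12\,a\lambda^t.
\]
The previous update time of $i$ lies in $[t-T,t-1]$, so
\[
|e_i(t-1)|\le a\,(2-\theta^{t-1})\,\lambda^{t-T}.
\]
Insert the last two bounds in~\eqref{eq:error}. Since $(1-\varepsilon)\lambda^{-T}\le1-\varepsilon/2$, $\varepsilon M\le a(1-\theta)$ and $\theta^{2t}\le\theta^{t-1}\lambda^t$, we obtain
\begin{align*}
|e_i(t)|&\le a\lambda^t\Bigl[\bigl(1-\tfrac\varepsilon2\bigr)(2-\theta^{t-1})+\tfrac\varepsilon2+(1-\theta)\theta^{t-1}\Bigr]\\
&\le a\lambda^t\bigl[2-\theta^{t-1}+(1-\theta)\theta^{t-1}\bigr]=a\,(2-\theta^t)\,\lambda^t.
\end{align*}
This proves~\eqref{eq:claim}. Between updates $e_i$ is constant, so $|e_i(t)|\le2a\lambda^{t-T}\le4a\lambda^t$ for all $t$. Hence~\eqref{eq:main} holds with $C=4\max\{1,M/(1-\theta)\}$. \hfill$\square$

\begin{remark}
If $c<\alpha\mu$, one may take $t_0=0$ and $\gamma=\alpha\mu-c$. The constants $\varepsilon_c$, $\delta$, $C$ and $\lambda$ are then the same for all schedules with the given $\tau$ and $L$.
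\end{remark}

\begin{remark}
The only smallness condition used is $8a\le R$. For quadratic costs, the case studied in~\cite{ecc}, \eqref{eq:radius} holds for every $R$, so~\eqref{eq:main} holds for all $x^o$ and all $\varepsilon\in(0,1]$. The term $\varepsilon$ in~\eqref{eq:main} cannot be removed: if $x^o=x^*$ and the threshold is inactive, the first node $i$ to broadcast moves to $x^*-\varepsilon f_i'(x^*)/f_i''(x^*)$.
\end{remark}

\begin{remark}
\label{rem:vector}
The proof applies unchanged to $x\in\R^n$. Read $f_i'$ and $f_i''$ as gradient and Hessian, $|\cdot|$ as the Euclidean or spectral norm, and a scalar in a matrix expression as that multiple of the identity. Order symmetric matrices by semidefiniteness, and use smallest eigenvalues in the definition of $c^*$. Both lemmas hold for entries in any normed space. Each node may also be initialized from its own guess $x_i^o$, with $\max_i|x_i^o-x^*|$ in place of $|x^o-x^*|$.
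\end{remark}

\section{Necessity of the hypotheses}
\label{sec:sharp}

This section is not needed for the proof. It justifies our reading of two hypotheses of~\cite{source}.

\subsection{Effects of the threshold}

Let Assumptions~\ref{ass:persistent} and~\ref{ass:losses} hold and let $x^*\ne0$. Suppose that all the $x_i(t)$ converge to $x^*$, for some $x^o$ and some $\varepsilon>0$. Then $\xi_i(t)\to x^*$, so~\eqref{eq:gain} and Lemma~\ref{lem:mix} give $z(t)-\bar z(t)\to0$ and $w(t)\to0$. By~\eqref{eq:error}, $\eta_i\to0$ along the update times of $i$, whence $z_i/[z_i]_c=\min\{1,z_i/c\}\to1$ along these times. As $z_i$ changes at no other time, $c\le c^*$.

Theorem~\ref{thm:main} thus covers every threshold that allows convergence, except possibly $c=c^*$. If instead $x^*=0$, the threshold term in~\eqref{eq:error} vanishes. No estimate on $z$ is then needed, and the proof works for every $c>0$.

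In~\cite{source} one letter denotes both the threshold and the lower bound on $f_i''$, but not every such lower bound is a usable threshold. Take two nodes with $f_1(x)=f_2(x)=(x-1)^2$ that broadcast alternately and without losses. The value $\zeta_t:=z_{\sigma(t)}(t)$ obeys $\zeta_{t+1}=(4-\zeta_t)/2$, and the other node holds $4-\zeta_t$. Hence $c^*=4/3$, and $c=3/2$ rules out convergence to $x^*=1$ although $f_i''=2>c$.

\subsection{Effects of unbounded silences}

The wording in~\cite{source} would literally allow $\tau$ to depend on $t$. In the same lossless example, let node 1 broadcast $k$ times after the $k$-th broadcast of node 2. Here $y=z$, and $0<z_1\le4\cdot2^{-k}$ at the end of the $k$-th run. For any $c>0$ the ratio $y_1/[z_1]_c$ tends to $0$ along these times, whereas $x_1(t)\to1$ would force it to tend to $1$. So $\tau$ must be understood as uniform.

\section{Conclusions}

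Local exponential convergence of ra-NRC follows from two facts. Robust push-sum is a linear system of finite gain that forgets vectors of zero sum, and the input that drives the residual $y-zx^*$ has zero derivative at the minimizer. Continuity of the second derivatives is enough to close the loop.

Our constants come from a worst-case mixing bound and are very conservative. We have not addressed the size of the true basin of attraction, nor random schedules in which the number of consecutive losses is unbounded.

\end{document}
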